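\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\bff}{{\boldsymbol f}}
\newcommand{\bfg}{{\boldsymbol g}}
\newcommand{\bfh}{{\boldsymbol h}}
\newcommand{\bfr}{{\boldsymbol r}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof}\quad}
\newcommand{\eop}{\hfill$\Box$}
\renewcommand{\labelenumi}{{\rm(\alph{enumi})}}

\begin{document}

\title{An optimal filter among all linear operators compatible with a given covariance in Hilbert space}
\author{Claude}
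\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bff$ and $\bfg$ be square-integrable, zero-mean random functions in Hilbert spaces, of which only $\bff$ is observed. Howlett and Torokhti estimate $\bfg$ from a truncation of $\bff$, using a filter that is optimal among operators of one prescribed form. We show that an extension of their filter acts on $\bff$ itself and is optimal among {\em all} linear operators that can be applied to every observation with the same auto-covariance. No continuity, closedness or integrability is assumed, and we find the exact error of every such operator. We also prove a dichotomy. A Borel linear operator is either bounded on a Hilbert space that carries every observation with the given auto-covariance, or is almost surely undefined after the addition of an arbitrarily small multiple of a suitable bounded noise. Finally we determine when the optimal filter can be closed. This is not always possible, but two closed operators suffice if the target space is infinite dimensional.
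\end{abstract}

\section{Introduction}
\label{intro}

A linear filter estimates a hidden random function $\bfg$ from an observed random function $\bff$, and is designed from the covariance operators $E_{\bff\bff}$ and $E_{\bfg\bff}$ alone. In infinite dimensions the natural candidate $E_{\bfg\bff}E_{\bff\bff}^{\dag}$ may be unbounded, and the realizations of $\bff$ may lie outside its domain. Howlett and Torokhti \cite{ht} therefore apply it to a truncation of $\bff$, called a proximate observable function. Their main theorem says that it is optimal for the truncation among the operators $TE_{\bff\bff}^{\dag}$ with $T$ bounded.

We dispense with the truncation, and we prescribe no form for the competing operators. A designer who knows only the covariances cannot distinguish $\bff$ from another observation with the same auto-covariance. The least that can be asked of a filter is that it should produce an output for each of them.

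\begin{prob}
\label{p1}
Let $\bff\in L^2(\Omega,H)$ and $\bfg\in L^2(\Omega,K)$ have zero mean, where $H$ and $K$ are Hilbert spaces. Describe the linear operators $X:D(X)\subseteq H\to K$ that can be applied to every zero-mean random function with auto-covariance $E_{\bff\bff}$, and minimize $\EE[\|X\bff-\bfg\|^2]$ over all of them. \eop
\end{prob}

\subsection{A precise formulation of the problem.}

The spaces are complex and inner products are linear in the first argument. We write $E_{\bfg\bff}x=\EE[\langle x,\bff\rangle\bfg]$ and $C=E_{\bff\bff}$. Almost all values of $\bff$ lie in the closure of the range of $C$, which is separable, and almost all values of $\bfg$ lie in a separable subspace. We therefore take $H$ and $K$ to be separable and $C$ to be injective. Then $E_{\bff\bff}^{\dag}=C^{-1}$, with domain $C(H)$. We assume that $\dim H=\infty$, since the other case is classical. Auxiliary random functions may be defined on any probability space.

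\begin{defn}
\label{adm}
A linear operator $X:D(X)\subseteq H\to K$ {\em applies} to a random function $\bfh$ if there is a Borel set $F\subseteq D(X)$ such that $\bfh\in F$ almost surely and $X|_F$ is Borel measurable. It is {\em admissible} if it applies to every zero-mean $\bfh$ with $E_{\bfh\bfh}=C$. \eop
\end{defn}

This is a weak requirement. It is enough to check it for laws in an arbitrarily small total variation neighbourhood of the law of $\bff$ (Lemma~\ref{local}). It holds for every closed operator whose error stays bounded along some sequence of proximate functions converging to $\bff$ (Lemma~\ref{prox}).

\subsection{The critical issues.}

For an unbounded operator $X$ the covariances of $X\bff$ need not be determined by those of $\bff$. In Section~\ref{ex2} we give a pair with $E_{\bfg\bff}=0$ for which a linear operator recovers $\bfg\neq 0$ from $\bff$ exactly. So some restriction on $X$ is unavoidable, and the first task is to show that admissibility alone excludes this behaviour.

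The second task is to describe the admissible operators. The domain is initially just a linear subspace, with no complete norm to which the usual theorems of functional analysis could be applied. For a Borel domain we shall find a suitable Hilbert space inside it.

\section{The main results}
\label{mr}

Let $\{e_j\}_{j\in\NN}$ be an orthonormal basis of $H$ with $Ce_j=\lambda_je_j$, where $\lambda_j>0$ and $\sum_j\lambda_j<\infty$. Put $R=C^{1/2}$. Let $V$ be the set of finite linear combinations of the $e_j$, and let $P_n$ be the orthogonal projection onto the span of $e_1,\ldots,e_n$. The Hilbert--Schmidt norm is written $\|\cdot\|_2$.

The random variables $\xi_j=\lambda_j^{-1/2}\langle\bff,e_j\rangle$ are orthonormal. By Bessel's inequality the formula
\begin{equation}
\label{S}
Se_j=\EE[\overline{\xi_j}\,\bfg]=\lambda_j^{-1/2}E_{\bfg\bff}e_j
\end{equation}
defines a Hilbert--Schmidt operator $S:H\to K$, and $SR=E_{\bfg\bff}$. Set
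\[
\varepsilon_*=\tr(E_{\bfg\bfg}-SS^*).
\]

\begin{defn}
Divide $e_1,e_2,\ldots$ into consecutive finite blocks, and let $A_k\geq I$ be a self-adjoint operator on the span of the $k$th block. The self-adjoint operator $A=\bigoplus_kA_k$ in $H$ is called a {\em weight} if $\sum_j\lambda_j\|Ae_j\|^2<\infty$. Different weights may use different blocks. \eop
\end{defn}

\begin{thm}
\label{t1}
Let $\bff\in L^2(\Omega,H)$ and $\bfg\in L^2(\Omega,K)$ have zero mean.
\begin{enumerate}
\item If $X$ is admissible then $R(H)\subseteq D(X)$, the operator $XR$ is Hilbert--Schmidt, and
\begin{equation}
\label{err}
\EE[\|X\bff-\bfg\|^2]=\varepsilon_*+\|XR-S\|_2^2.
\end{equation}
\item There are a weight $A$ and a contraction $T\in{\mathcal B}(H,K)$, constructed from $E_{\bff\bff}$ and $E_{\bfg\bff}$ alone, such that $X_*=TA$ is admissible, extends $E_{\bfg\bff}E_{\bff\bff}^{\dag}$, and has error $\varepsilon_*$.
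\item Let $\bfh$ have zero mean and auto-covariance $C$. If $X$ is admissible and has error $\varepsilon_*$, then $X\bfh=X_*\bfh$ almost surely. Likewise $\Phi(\bfh)=X_*\bfh$ almost surely for every Borel map $\Phi:H\to K$, linear or not, whose error is at most $\varepsilon_*$ for all zero-mean pairs with the same joint covariance as $(\bff,\bfg)$. \eop
\end{enumerate}
\end{thm}

The estimates of \cite{ht} are the functions $X_*P_n\bff$, and their errors exceed $\varepsilon_*$ by $\sum_{j>n}\|Se_j\|^2$. The next theorem shows that the form $TA$ is forced. We call $X$ a {\em Borel operator} if $D(X)$ is a Borel subspace and $X$ is linear and Borel measurable on it.

\begin{thm}
\label{t2}
For a Borel operator $X:D(X)\subseteq H\to K$ exactly one of the following holds.
\begin{enumerate}
\item $X$ extends $TA$ for some weight $A$ and some $T\in{\mathcal B}(H,K)$.
\item There is a bounded, zero-mean random function $\bfv$ with $E_{\bfv\bfv}=C$ such that $\PP(x+t\bfv\in D(X))=0$ for all $x\in H$ and all $t\neq 0$.
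\end{enumerate}
The operator $X$ is admissible if and only if {\rm(a)} holds. \eop
\end{thm}

In case (b) take $\bfv$ independent of $\bff$. For $0<t\leq 1$ the observation $\sqrt{1-t^2}\,\bff+t\bfv$ has auto-covariance $C$ and almost surely lies outside $D(X)$, although it tends to $\bff$ as $t\to 0$. By Theorem~\ref{t1} this happens to every Borel operator whose error is less than $\varepsilon_*$.

The main theorem of \cite{ht} also asserts that $E_{\bfg\bff}E_{\bff\bff}^{\dag}$ is closed. That assertion needs a correction. The following theorem gives the exact condition for a closed solution.

\begin{thm}
\label{t3}
The following statements are equivalent.
\begin{enumerate}
\item The subspace $K_*=\{y\in K\mid E_{\bff\bfg}y\in C(H)\}$ is dense in $K$.
\item The operator $E_{\bfg\bff}E_{\bff\bff}^{\dag}$ is closable.
\item Some closed admissible operator has error $\varepsilon_*$.
\item There are a closed operator $X$ and functions $\bff_n\to\bff$ in $L^2(\Omega,H)$, with $\bff_n\in D(X)$ almost surely, such that $\liminf_n\EE[\|X\bff_n-\bfg\|^2]\leq\varepsilon_*$.
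\end{enumerate}
If $\dim K=\infty$ then, whether or not these statements hold, there are closed admissible operators $X_1,X_2$ with $X_*\bff=X_1\bff+X_2\bff$ almost surely. \eop
\end{thm}

The four statements are false for the example in \cite[Section 11]{ht}. See Section~\ref{ex1}.

\section{Structure of the paper}

Section~\ref{pw} compares the results with earlier work. Section~\ref{pre} collects background facts, and Section~\ref{wo} constructs weights. The two central arguments follow. In Section~\ref{ao} we show that an admissible operator is represented by its Fourier series under every law with auto-covariance $C$. In Section~\ref{dom} we construct a random function that avoids any given Borel subspace which does not contain the domain of a weight. The main theorems are deduced in Section~\ref{sol}. Section~\ref{psp} explains how to evaluate the filter, and Section~\ref{he} contains three examples that test the hypotheses.

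\section{Previous work}
\label{pw}

In finite dimensions the optimal filter is $E_{\bfg\bff}E_{\bff\bff}^{\dag}$. The history of this formula, and its extension to the case where $E_{\bff\bff}^{\dag}$ is bounded, is reviewed in \cite[Section 4]{ht}. The operator $S$ goes back to Baker's factorization of a cross-covariance \cite{bak}. For {\em bounded} $X$ the identity (\ref{err}) is known. See Seo \cite[Proposition 2.1]{seo}. A bounded minimizer exists exactly when $K_*=K$. See Klebanov, Sprungk and Sullivan \cite[Theorem 4.8]{kss} and Mollenhauer, M\"ucke and Sullivan \cite[Proposition 3.11]{mms}.

When there is no bounded minimizer one can project $\bfg$ onto the mean-square closure of $\{T\bff\mid T\in{\mathcal B}(H,K)\}$. This is the approach of Bosq \cite{bos} and of \cite{kss}, and \cite[Proposition 3.2]{kss} shows that the projection is a possibly unbounded linear function of $\bff$. The projection is our $X_*\bff$, so the attainability of $\varepsilon_*$ by some linear map is not new. In that approach, however, the competitors are by definition mean-square limits of bounded filters. Theorem~\ref{t1}(a) is the converse that was missing. It shows that every admissible operator is such a limit.

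For Gaussian laws, Mandelbaum \cite{man} and Luschgy \cite{lus} use measurable linear transformations as estimators. The Gaussian theory would give the Hilbert--Schmidt property of $XR$, and (\ref{err}) for a Gaussian pair. It does not give (\ref{err}) for the actual law of $\bff$, which may be singular to the Gaussian one. For a general law, measurable linear functionals are known to be much less well behaved. See Borell \cite{bor}, Kanter \cite{kan} and Skorohod \cite{sko}. The example in Section~\ref{ex2} is in that tradition.

The fact that the domain of a weight carries every law with auto-covariance $C$ is an elementary case of the Minlos--Sazonov theorem \cite{saz}. Theorem~\ref{t2} is a converse for arbitrary Borel subspaces. For a domain that is a Banach space the corresponding statement belongs to the theory of $2$-summing operators and Pietsch factorization \cite[Chapter 2]{djt}. Our separation argument is borrowed from that theory. To our knowledge Theorems~\ref{t1}(a) and \ref{t2} are new.

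The equivalence of (a) and (b) in Theorem~\ref{t3} is the standard closability test for a quotient of bounded operators \cite{izu,hds}. What we add is the equivalence with (c) and (d), and the decomposition into two closed filters.

\section{Preliminaries}
\label{pre}

\subsection{Borel sets and Baire category.}

We use the following facts about Polish spaces, taken from Kechris \cite[8.26, 9.9, 9.10, 13.7, 14.4, 15.1, 21.6]{kec}. A set is {\em analytic} if it is a continuous image of a Polish space.

\begin{itemize}
\item[(B1)] A non-empty Borel set is a continuous image of $\NN^{\NN}$.
\item[(B2)] Continuous preimages of analytic sets are analytic. If an analytic set is non-meagre in an open set $U$, then it is comeagre in some non-empty open subset of $U$.
\item[(B3)] A proper Borel linear subspace of a separable Banach space is meagre. An everywhere defined Borel linear map between separable Banach spaces is bounded.
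\item[(B4)] A continuous injection maps Borel sets to Borel sets.
\end{itemize}

Applying (B4) to the projection of the graph into $H$ shows that every closed operator from $H$ to a separable Hilbert space is a Borel operator.

\subsection{Dominated random functions.}

For a random function $\bfh$ in $H$, not necessarily of zero mean, let $[\bfh]$ be the least $c\in[0,\infty]$ such that
\[
\EE[|\langle\bfh,u\rangle|^2]\leq c^2\|Ru\|^2\quad\mbox{for all non-zero } u\in H.
\]
We say that $\bfh$ is {\em dominated} if $[\bfh]<\infty$. The quantity $[\bfh]$ is homogeneous and satisfies the triangle inequality. By Fatou's lemma, $[\bfh]\leq\liminf_n[\bfh_n]$ if $\bfh_n\to\bfh$ almost surely.

Let $\bfh$ be dominated and let $L$ be a bounded operator from $H$ to a separable Hilbert space with orthonormal basis $\{y_i\}$. Then
\begin{equation}
\label{hs}
\EE[\|L\bfh\|^2]=\sum_i\EE[|\langle\bfh,L^*y_i\rangle|^2]\leq[\bfh]^2\|LR\|_2^2.
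\end{equation}
In particular $\EE[\|\bfh\|^2]\leq[\bfh]^2\tr C$. Since $|\langle\EE[\bfh],u\rangle|\leq[\bfh]\|Ru\|$, the Riesz representation theorem gives
\begin{equation}
\label{mean}
\EE[\bfh]\in R(H).
\end{equation}
Conversely each constant function $Ra$ is dominated, with $[Ra]\leq\|a\|$.

Throughout, $\sigma,\sigma_1,\sigma_2,\ldots$ are independent symmetric random signs, independent of the other random quantities used with them. Every positive semi-definite nuclear operator is the auto-covariance of a bounded zero-mean random function, namely $\sum_j\sigma_j\kappa_j^{1/2}u_j$, where $\kappa_j$ are its eigenvalues and $u_j$ are orthonormal eigenvectors.

\begin{lem}
\label{local}
Let $0<\delta\leq 1$. Suppose that $X$ applies to every zero-mean random function with auto-covariance $C$ whose law is within total variation distance $\delta$ of the law of $\bff$. Then $X$ applies to every dominated random function. In particular this is true for every admissible $X$. \eop
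\end{lem}

\pf Let $\bfh$ be dominated. By linearity of $X$ we may rescale and assume that $[\bfh]\leq 1$. Let $\nu_0$ be the law of $\bff$, let $\nu_1$ be the law of $\sigma\bfh$, and let $\nu_2$ be a zero-mean law with auto-covariance $2C-E_{\bfh\bfh}\geq 0$. The hypothesis covers the law $(1-\delta)\nu_0+\delta(\nu_1+\nu_2)/2$. A Borel set of full measure for this law contains $\bfh$ almost surely. \eop

\section{The weight operators}
\label{wo}

In this section $G$ is any separable Hilbert space.

\begin{lem}
\label{closed}
Let $Z:D(Z)\subseteq H\to G$ be closed, with $V\subseteq D(Z)$ and $\sum_j\lambda_j\|Ze_j\|^2<\infty$. Then $Z$ applies to every dominated random function. In particular $TA$ is admissible for every weight $A$ and every $T\in{\mathcal B}(H,K)$. \eop
\end{lem}

\pf If $\bfh$ is dominated then (\ref{hs}) gives
\[
\EE[\|Z(P_n-P_m)\bfh\|^2]\leq[\bfh]^2\sum_{m<j\leq n}\lambda_j\|Ze_j\|^2.
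\]
Hence $ZP_n\bfh$ converges in mean square, and a subsequence converges almost surely. Since $P_n\bfh\to\bfh$ and $Z$ is closed, $\bfh\in D(Z)$ almost surely. Finally, $Z$ is a Borel operator. \eop

\begin{lem}
\label{weight}
Let $Y:V\to G$ be linear with $\sum_j\lambda_j\|Ye_j\|^2<\infty$. Then there are a weight $A$ and a contraction $T\in{\mathcal B}(H,G)$ such that $Y=TA$ on $V$. \eop
\end{lem}

\pf Choose $0=n_0<n_1<\cdots$ with $\sum_{j>n_k}\lambda_j\|Ye_j\|^2\leq 4^{-k}$ for $k\geq 1$. Put $Q_k=P_{n_k}-P_{n_{k-1}}$, where $P_0=0$. Let $Y_k$ be the restriction of $Y$ to $Q_k(H)$, and let $A=\bigoplus_k(I+2^kY_k^*Y_k)^{1/2}$. Then
\begin{equation}
\label{A}
\|Ax\|^2=\|x\|^2+\sum_{k\geq 1}2^k\|YQ_kx\|^2,
\end{equation}
and $D(A)$ is the set on which the right-hand side is finite. The operator $A$ is a weight because
\begin{equation}
\label{trace}
\sum_j\lambda_j\|Ae_j\|^2\leq\tr C+2\sum_j\lambda_j\|Ye_j\|^2+\sum_{k\geq 2}2^k4^{1-k}<\infty.
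\end{equation}
For $x\in V$ the Cauchy--Schwarz inequality gives $\|Yx\|\leq\sum_k\|YQ_kx\|\leq\|Ax\|$. Since $A(V)=V$, the map $Ax\mapsto Yx$ extends to a contraction $T$ on $H$. \eop

\section{The admissible operators}
\label{ao}

We now show that an admissible operator is determined, under every dominated law, by its values on the basis. The first step combines two classical devices, a change of density and a gliding hump with random signs.

\begin{thm}
\label{rep}
Let $X$ be admissible. Then $R(H)\subseteq D(X)$ and $XR$ is Hilbert--Schmidt. For every dominated $\bfh$,
\begin{equation}
\label{conv}
\EE[\|X\bfh-XP_n\bfh\|^2]\to 0\quad\mbox{and}\quad\EE[\|X\bfh\|^2]\leq[\bfh]^2\|XR\|_2^2.
\end{equation}
\eop
\end{thm}

\pf By Lemma~\ref{local}, $X$ applies to every dominated random function.

\smallskip
{\em Step 1. The number $M=\sup\{\EE[\|X\bfh\|^2]\mid[\bfh]\leq 1\}$ is finite.} Suppose not, and fix $k\in\NN$. There is $\bfh$ with $[\bfh]\leq 1$ and $\EE[\|X\bfh\|^2]>16^k$. After multiplying $\bfh$ by the indicator of $\{\|X\bfh\|\leq t\}$ for large $t$, we may assume that $m=\EE[\|X\bfh\|^2]^{1/2}$ satisfies $4^k\leq m<\infty$. Let $\EE'$ denote expectation for the probability measure with density $m^{-2}\|X\bfh\|^2$. Under this measure $\bfh_k=m\bfh/\|X\bfh\|$ is defined almost surely, and
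\[
\EE'[|\langle\bfh_k,u\rangle|^2]\leq\EE[|\langle\bfh,u\rangle|^2]\leq\|Ru\|^2.
\]
Thus $[\bfh_k]\leq 1$, and $\|X\bfh_k\|=m\geq 4^k$ almost surely.

Realize $\bfh_1,\bfh_2,\ldots$ independently on one probability space and put
\[
\bfw=\sum_{k\geq 1}2^{-k}\sigma_k\bfh_k,\qquad\bfw_k=\bfw-2^{1-k}\sigma_k\bfh_k.
\]
The series converges absolutely almost surely by (\ref{hs}), and $[\bfw]\leq 1$. So $X\bfw$ is a well-defined random function in $K$. Reversing the sign $\sigma_k$ shows that $\bfw_k$ has the same law as $\bfw$. By linearity,
\[
\|X\bfw\|+\|X\bfw_k\|\geq 2^{1-k}\|X\bfh_k\|\geq 2^{k+1}
\]
almost surely. Hence $\PP(\|X\bfw\|\geq 2^k)\geq 1/2$ for every $k$, which is impossible.

\smallskip
{\em Step 2. The operator $XR$ is Hilbert--Schmidt.} Taking $\bfh$ to be the constant $Ra$ shows that $Ra\in D(X)$ and $\|XRa\|^2\leq M\|a\|^2$. Taking $\bfh=\sum_{j\leq n}\sigma_jRe_j$, for which $[\bfh]\leq 1$, gives $\sum_{j\leq n}\|XRe_j\|^2\leq M$ for every $n$.

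\smallskip
{\em Step 3. If $\bfh$ is dominated then $\EE[X\bfh]=X\EE[\bfh]$.} By (\ref{mean}) the function $\bfh_0=\bfh-\EE[\bfh]$ is dominated. Let $\bfz_n$ be $n^{-1/2}$ times the sum of $n$ independent copies of $\bfh_0$. The copies have zero mean, so $[\bfz_n]=[\bfh_0]$. By Step 1,
\[
n\,\|\EE[X\bfh_0]\|^2=\|\EE[X\bfz_n]\|^2\leq M[\bfh_0]^2
\]
for every $n$. Therefore $\EE[X\bfh_0]=0$.

\smallskip
{\em Step 4. Identification of $X\bfh$.} Each $XP_n$ is bounded, and $P_n$ commutes with $R$. By (\ref{hs}) and Step 2, $XP_n\bfh$ converges in mean square to some $\bfz$ with $\EE[\|\bfz\|^2]\leq[\bfh]^2\|XR\|_2^2$. Let $\eta$ be a bounded scalar random variable. Then $\eta\bfh$ is dominated, so $\EE[\eta\bfh]=Ra$ for some $a\in H$. Step 3 gives
\[
\EE[\eta X\bfh]=XRa=\lim_nXRP_na=\lim_nXP_n\EE[\eta\bfh]=\EE[\eta\bfz].
\]
Since $\eta$ is arbitrary, $X\bfh=\bfz$ almost surely. \eop

\section{The domains of the admissible operators}
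\label{dom}

The purpose of this section is to prove the following result.

\begin{thm}
\label{avoid}
Let $D$ be a Borel linear subspace of $H$ that does not contain $D(A)$ for any weight $A$. Then there is a random function $\bfh$ with $[\bfh]\leq 1$ and $\bfh\notin D$ almost surely. \eop
\end{thm}

We obtain $\bfh$ as the limit of a random walk with small steps. The set $H\setminus D$ need not be closed, so the walk must be steered to keep its limit in that set. We steer it by Baire category, used in the domains of all weights at once.

\subsection{The ordering of the weights.}

For a weight $A$ let $H_A$ be $D(A)$ with the norm $\|Ax\|$. The map $A:H_A\to H$ is unitary and the inclusion $H_A\subseteq H$ is continuous. Let $V_0$ be the countable set of vectors in $V$ with coordinates in ${\mathbb Q}+i{\mathbb Q}$. It is dense in every $H_A$. Note that the identity operator is a weight.

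Write $A\preceq B$ if there is $c>0$ with $\|Ax\|\leq c\|Bx\|$ for all $x\in V$. A family of weights is {\em cofinal} if for every weight $A$ it has a member $B$ with $A\preceq B$.

\begin{lem}
\label{cof}
Every sequence of weights has an upper bound for $\preceq$. If a countable union of families is cofinal then one of the families is cofinal. If ${\mathcal F}$ is cofinal and $A$ is a weight then $\{B\in{\mathcal F}\mid A\preceq B\}$ is cofinal. \eop
\end{lem}

\pf Given weights $B_m$, choose $c_m>0$ with $\sum_mc_m^2\sum_j\lambda_j\|B_me_j\|^2<\infty$. Apply Lemma~\ref{weight} to the map $Yx=(c_mB_mx)_m$ from $V$ to $\bigoplus_mH$. The resulting weight is an upper bound.

If none of the families ${\mathcal F}_m$ is cofinal, choose for each $m$ a weight $B_m$ that lies below no member of ${\mathcal F}_m$. An upper bound of the $B_m$ lies below no member of the union. The last assertion holds because any two weights have an upper bound. \eop

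\subsection{One step of the walk.}

\begin{defn}
A set $N\subseteq H$ is {\em thick} at $x\in V_0$ if, for a cofinal family of weights $B$, the set $N\cap H_B$ is comeagre in some open neighbourhood of $x$ in $H_B$. \eop
\end{defn}

If $N$ is thick at $x$ then $x$ lies in the closure of $N$ in $H$. This follows from Baire's theorem and the continuity of the inclusion $H_B\subseteq H$.

\begin{lem}
\label{step}
Let $N=\bigcup_{i\in\NN}N_i$, where each $N_i\subseteq H$ is analytic. Suppose that $N$ is thick at $x\in V_0$, and let $\delta>0$. Then there are finitely many pairs $(i_l,y_l)\in\NN\times V_0$ and numbers $p_l>0$ with $\sum_lp_l=1$, such that $N_{i_l}$ is thick at $y_l$ and
\begin{equation}
\label{small}
\sum_lp_l|\langle y_l-x,u\rangle|^2\leq\delta^2\|Ru\|^2\quad\mbox{for all } u\in H.
\end{equation}
\eop
\end{lem}

\pf Let $\Delta$ be the set of vectors $y-x$ such that $y\in V_0$ and some $N_i$ is thick at $y$. We first show that
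\begin{equation}
\label{meets}
\mbox{for every weight $A$ there is $z\in\Delta$ with $\|Az\|<1$.}
\end{equation}
By Lemma~\ref{cof} there is a cofinal family of weights $B$ with $A\preceq B$ for which $N\cap H_B$ is comeagre in an open neighbourhood $U$ of $x$ in $H_B$. Fix such a $B$. Since $A\preceq B$, we can shrink $U$ so that $\|A(y-x)\|<1$ for all $y\in U\cap V$. Some $N_i\cap H_B$ is non-meagre in $U$. By (B2) it is comeagre in a non-empty open subset of $U$, and this subset contains a point $y\in V_0$.

We have now attached a pair $(i,y)$ with $\|A(y-x)\|<1$ to each $B$ in a cofinal family. There are only countably many pairs. By Lemma~\ref{cof} a single pair is attached to all members of some cofinal family. For this pair $N_i$ is thick at $y$, and (\ref{meets}) follows.

For $z\in\Delta\subseteq V$ define the rank-one operator $W_za=\langle a,R^{-1}z\rangle R^{-1}z$. We claim that some convex combination $W=\sum_lp_lW_{z_l}$ has $\|W\|<\delta^2$. If not, we can separate the convex hull of the $W_z$ from the open ball of radius $\delta^2$ in the real Banach space of compact self-adjoint operators. The dual of that space consists of the self-adjoint nuclear operators. So there is such an operator $Q$ with
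\[
\langle QR^{-1}z,R^{-1}z\rangle=\tr(QW_z)\geq 1\quad\mbox{for all } z\in\Delta.
\]
The map $Y=|Q|^{1/2}R^{-1}$ on $V$ satisfies $\sum_j\lambda_j\|Ye_j\|^2=\tr|Q|<\infty$. Lemma~\ref{weight} gives a weight $A$ with $\|Az\|\geq\|Yz\|\geq 1$ for all $z\in\Delta$. This contradicts (\ref{meets}) and proves the claim.

Put $y_l=x+z_l$ and choose $i_l$ with $N_{i_l}$ thick at $y_l$. The left-hand side of (\ref{small}) equals $\langle WRu,Ru\rangle$, which is at most $\delta^2\|Ru\|^2$. \eop

\subsection{The limit of the walk.}

\noindent{\bf Proof of Theorem \ref{avoid}}\quad Let $N=H\setminus D$. For every weight $B$ the set $D\cap H_B$ is a proper Borel subspace of $H_B$, and so it is meagre by (B3). Thus $N$ is thick at $0$.

By (B1) there is a continuous surjection $\pi:\NN^{\NN}\to N$. For a finite sequence $s$ of positive integers let $N_s$ be the image under $\pi$ of the set of sequences that begin with $s$. These sets are analytic, with $N_{\emptyset}=N$ and $N_s=\bigcup_iN_{(s,i)}$.

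Consider the countable set of states $(s,x)$ such that $x\in V_0$ and $N_s$ is thick at $x$. If $s$ has length $k$, apply Lemma~\ref{step} to $N_s=\bigcup_iN_{(s,i)}$ with $\delta=2^{-k-1}$, and let the state $(s,x)$ move to $((s,i_l),y_l)$ with probability $p_l$. Let $(s_k,\bfx_k)$, for $k\geq 0$, be the resulting Markov chain started at $(\emptyset,0)$. Averaging (\ref{small}) over the state at time $k$ gives $[\bfx_{k+1}-\bfx_k]\leq 2^{-k-1}$. Hence $[\bfx_k]\leq 1$ for all $k$.

The $s_k$ are the initial segments of a random sequence $\alpha\in\NN^{\NN}$. Put $\bfh=\pi(\alpha)$, so that $\bfh\in N$. The sets $N_{s_k}$ contain $\bfh$, and their diameters tend to zero because $\pi$ is continuous at $\alpha$. Since $\bfx_k$ lies in the closure of $N_{s_k}$, we have $\bfx_k\to\bfh$. Therefore $[\bfh]\leq 1$. \eop

\section{Solution of the general estimation problem}
\label{sol}

\subsection{The optimal filter.}

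\noindent{\bf Proof of Theorem \ref{t1}}\quad (a) Let $\widehat{\bfg}=\sum_j\xi_jSe_j$, where the series converges in $L^2(\Omega,K)$. By (\ref{S}) the function $\bfg-\widehat{\bfg}$ is orthogonal to $\xi_jy$ for all $j\in\NN$ and $y\in K$. Hence $\EE[\|\bfg-\widehat{\bfg}\|^2]=\EE[\|\bfg\|^2]-\|S\|_2^2=\varepsilon_*$. If $X$ is admissible then Theorem~\ref{rep} shows that $XR$ is Hilbert--Schmidt and that $X\bff=\sum_j\xi_jXRe_j$ in $L^2(\Omega,K)$. Thus
\[
X\bff-\bfg=\sum_j\xi_j(XR-S)e_j-(\bfg-\widehat{\bfg}).
\]
The terms on the right are mutually orthogonal, and (\ref{err}) follows.

(b) Apply Lemma~\ref{weight} to $Y=E_{\bfg\bff}C^{-1}$ on $V$, for which $\lambda_j^{1/2}Ye_j=Se_j$. The operator $X_*=TA$ is admissible by Lemma~\ref{closed}. The bounded operators $X_*R$ and $S$ agree on every $e_j$, and so they are equal. By (\ref{err}) the error of $X_*$ is $\varepsilon_*$. Also $X_*C=SR=E_{\bfg\bff}$, so $X_*$ extends $E_{\bfg\bff}C^{-1}$.

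(c) If $X$ is admissible with error $\varepsilon_*$ then $XR=S$. Hence $X=X_*$ on $V$, and (\ref{conv}) gives $X\bfh=X_*\bfh$.

For the second assertion let $\bfr$ have the law of $\bfg-\widehat{\bfg}$ and be independent of $\bfh$. Put $\bfg'=X_*\bfh+\bfr$. By (\ref{conv}), $\bfg'$ has zero mean, with $E_{\bfg'\bfh}=SR=E_{\bfg\bff}$ and $E_{\bfg'\bfg'}=SS^*+E_{\bfr\bfr}=E_{\bfg\bfg}$. So the hypothesis on $\Phi$ covers the pair $(\bfh,\bfg')$. Conditioning on $\bfh$ gives
\[
\varepsilon_*\geq\EE[\|\Phi(\bfh)-\bfg'\|^2]=\EE[\|\Phi(\bfh)-X_*\bfh\|^2]+\varepsilon_*.
\]
Hence $\Phi(\bfh)=X_*\bfh$ almost surely. \eop

\medskip
The last construction shows that every zero-mean $\bfh$ with auto-covariance $C$ occurs in a pair with the same joint covariance as $(\bff,\bfg)$. Knowledge of $E_{\bfg\bff}$ and $E_{\bfg\bfg}$ therefore rules out none of the observations in Definition~\ref{adm}.

\subsection{The dichotomy.}

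\noindent{\bf Proof of Theorem \ref{t2}}\quad Statement (a) implies admissibility by Lemma~\ref{closed}. Statement (b), with $x=0$ and $t=1$, excludes admissibility. It remains to show that one of the two holds.

Suppose that $D(A)\subseteq D(X)$ for some weight $A$. Then $T=XA^{-1}$ is a Borel linear map defined on all of $H$. It is bounded by (B3), and so (a) holds.

Otherwise Theorem~\ref{avoid} gives $\bfh$ with $[\bfh]\leq 1$ and $\bfh\notin D(X)$ almost surely. Let $\zeta$ be uniform on $[-1,1]$ and independent of $\bfh$, and put $\bfv_1=\zeta\bfh/(1+\|\bfh\|)$. This function is bounded, has zero mean, and satisfies $E_{\bfv_1\bfv_1}\leq C$. Let $\bfv_2$ be a bounded zero-mean random function, independent of $(\zeta,\bfh)$, with auto-covariance $C-E_{\bfv_1\bfv_1}$. Then $\bfv=\bfv_1+\bfv_2$ has auto-covariance $C$.

Fix $x\in H$ and $t\neq 0$, and condition on $\bfh$ and $\bfv_2$. If $x+t\bfv$ belonged to $D(X)$ for two values of $\zeta$, then subtraction would give $\bfh\in D(X)$. So there is at most one such value, and (b) follows from Fubini's theorem. \eop

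\subsection{The closed filters.}

We first show that a closed operator gains nothing from proximate functions.

\begin{lem}
\label{prox}
Let $X$ be closed and let $\bff_n\to\bff$ in $L^2(\Omega,H)$, with $\bff_n\in D(X)$ almost surely. Suppose that $\varepsilon=\liminf_n\EE[\|X\bff_n-\bfg\|^2]$ is finite. Then $X$ is admissible and $\EE[\|X\bff-\bfg\|^2]\leq\varepsilon$. \eop
\end{lem}

\pf Pass to a subsequence along which the errors tend to $\varepsilon$ and $X\bff_n$ converges weakly in $L^2(\Omega,K)$ to some $\bfz$. Then $\EE[\|\bfz-\bfg\|^2]\leq\varepsilon$. Let $\Gamma$ be the graph of $X$. The subspace $L^2(\Omega,\Gamma)$ of $L^2(\Omega,H\oplus K)$ is closed, hence weakly closed, and so it contains $(\bff,\bfz)$. Thus $\bff\in D(X)$ and $X\bff=\bfz$ almost surely.

The expectation of $\overline{\xi_j}\,(\bff,\bfz)$ is $(\lambda_j^{1/2}e_j,\EE[\overline{\xi_j}\bfz])$, and it lies in $\Gamma$. Hence $V\subseteq D(X)$, and Bessel's inequality gives $\sum_j\lambda_j\|Xe_j\|^2\leq\EE[\|\bfz\|^2]$. Now apply Lemma~\ref{closed}. \eop

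\medskip
\noindent{\bf Proof of Theorem \ref{t3}}\quad Put $X_0=E_{\bfg\bff}C^{-1}$, with the dense domain $C(H)$. We have $y\in D(X_0^*)$ and $X_0^*y=u$ exactly when $\langle E_{\bfg\bff}x,y\rangle=\langle Cx,u\rangle$ for all $x\in H$, that is, when $E_{\bff\bfg}y=Cu$. So $D(X_0^*)=K_*$, and (a) is equivalent to (b).

If (b) holds then the closure $Z$ of $X_0$ satisfies $ZRe_j=Se_j$. It is admissible by Lemma~\ref{closed} and has error $\varepsilon_*$ by (\ref{err}). This gives (c). Taking $\bff_n=\bff$ shows that (c) implies (d). If (d) holds then Lemma~\ref{prox} and (\ref{err}) give $XR=S$. Hence $XC=E_{\bfg\bff}$, so $X$ is a closed extension of $X_0$ and (b) holds.

Now let $\dim K=\infty$. Finite-dimensional subspaces of $K$ have empty interior, so there is a linearly independent sequence $\{y_m\}$ whose odd and even subsequences are both dense. The Gram--Schmidt process turns it into an orthonormal basis $\{k_m\}$. We define a linear map $L$ into $H$ by choosing $Lk_1,Lk_2,\ldots$ in turn, so that $\|Lk_m\|\leq 2^{-m}$ and
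\[
Ly_m\in R(H)\ \mbox{ for odd } m,\qquad S^*y_m-Ly_m\in R(H)\ \mbox{ for even } m.
\]
This is possible. The coefficient of $k_m$ in $y_m$ is non-zero, so the $m$th displayed condition only confines $Lk_m$ to a translate of the dense subspace $R(H)$.

The map $L$ extends to a Hilbert--Schmidt operator from $K$ to $H$. Put $S_1=L^*$ and $S_2=S-L^*$. The adjoint of $S_iR^{-1}$ has domain $\{y\mid S_i^*y\in R(H)\}$, which is dense by construction. So $S_iR^{-1}$ has a closure $X_i$, and $X_i$ is admissible by Lemma~\ref{closed}. Since $X_1+X_2=X_*$ on $V$, (\ref{conv}) gives $X_1\bff+X_2\bff=X_*\bff$. \eop

\section{A practical solution procedure}
\label{psp}

The construction of $X_*$ is explicit. Choose $n_1<n_2<\cdots$ with
\[
\sum_{j>n_k}\lambda_j^{-1}\|E_{\bfg\bff}e_j\|^2\leq 4^{-k},
\]
and define $A$ by (\ref{A}) with $Y=E_{\bfg\bff}C^{-1}$. For $x\in D(A)$ we have $X_*x=\sum_kYQ_kx$, and the Cauchy--Schwarz inequality gives
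\[
\|X_*x-E_{\bfg\bff}E_{\bff\bff}^{\dag}P_{n_k}x\|\leq 2^{-k/2}\|Ax\|.
\]
This bound holds for almost every individual realization of $\bff$. By (\ref{trace}) and (\ref{conv}), the latter applied to $A$, its constant satisfies $\EE[\|A\bff\|^2]\leq\tr C+2\|S\|_2^2+2$.

If the observation is corrupted by a dominated noise $\bfv$, which may depend on $\bff$ and $\bfg$ in any way, then (\ref{conv}) gives
\[
\EE[\|X_*(\bff+\bfv)-X_*\bff\|^2]\leq[\bfv]^2\|S\|_2^2\leq[\bfv]^2\,\EE[\|\bfg\|^2].
\]

The blocks cannot in general be replaced by single eigenvectors. Suppose that $K={\mathbb C}$ and that $TA$ is optimal, where $A$ is a weight with $Ae_j=a_je_j$. Then $\sum_j|Se_j|=\sum_j|Te_j|\,a_j\lambda_j^{1/2}<\infty$. This fails for $\bfg=\sum_j\xi_j/j$.

\section{Three hypothetical examples}
\label{he}

\subsection{An optimal filter that cannot be closed.}
\label{ex1}

We take the example of \cite[Section 11]{ht} and delete the coordinates of $\bff$ that vanish identically. Thus $H=K=\ell^2$, the variables $\omega_j$ are independent and uniform on $[-1,1]$, and
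\[
\bff=\Bigl(\frac{\omega_k+\omega_{k+1}}{2k-1}\Bigr)_{k\in\NN},\qquad\bfg=\Bigl(\frac{w_j}{j}\Bigr)_{j\in\NN},\qquad w_j=(-1)^{j-1}\omega_j.
\]
Define continuous linear functionals
\[
s_n(x)=\sum_{k<n}(-1)^{k-1}(2k-1)x_k,\qquad\varphi_m(x)=2^{-m}\sum_{n\leq 2^m}s_n(x).
\]
Then $s_n(\bff)=w_1-w_n$ and $\EE[|\varphi_m(\bff)-w_1|^2]=2^{-m}/3$. Put
\[
\varphi(x)=\lim_m\varphi_m(x),\qquad Xx=\Bigl(\frac{\varphi(x)-s_j(x)}{j}\Bigr)_{j\in\NN}
\]
on the Borel subspace where the limit exists and the last sequence lies in $\ell^2$.

Let $E_{\bfh\bfh}=C$. A continuous linear functional has the same second moment at $\bfh$ as at $\bff$. So the $L^2$ norms of $\varphi_{m+1}(\bfh)-\varphi_m(\bfh)$ are summable, and $\varphi_m(\bfh)$ converges almost surely and in mean square. For the same reason $\EE[|\varphi(\bfh)-s_j(\bfh)|^2]=1/3$ for all $j$, and so $\bfh\in D(X)$ almost surely. Thus $X$ is admissible and $X\bff=\bfg$, with no truncation.

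Now let $E_{\bff\bfg}y=Cu$. Then $\langle\bfg,y\rangle-\langle\bff,u\rangle$ is orthogonal to every continuous linear functional of $\bff$, and hence to every $w_j$. Put $a_0=0$ and $a_k=(-1)^{k-1}u_k/(2k-1)$, so that $\langle\bff,u\rangle=\sum_k\overline{a_k}(w_k-w_{k+1})$. Comparing coefficients of $w_j$ gives $y_j/j=a_j-a_{j-1}$. Therefore $\sum_jy_j/j=\lim_ka_k=0$. It follows that $K_*$ is orthogonal to the non-zero vector $(1/j)_{j\in\NN}$. By Theorem~\ref{t3} the operator $E_{\bfg\bff}E_{\bff\bff}^{\dag}$ is not closable, and no closed operator has errors tending to zero along proximate functions that converge to $\bff$.

\subsection{Admissibility cannot be omitted.}
\label{ex2}

Let $J$ be a random integer with $\PP(J=j)=2^{-j}$ for $j\in\NN$, and put
\[
\eta_j=2^{(j-1)/2}({\bf 1}_{\{J=j\}}-{\bf 1}_{\{J>j\}}).
\]
Each $\eta_j$ has zero mean and unit variance. For $i<j$ the variable $\eta_i$ is constant where $\eta_j\neq 0$, so the $\eta_j$ are orthonormal. They vanish for $j>J$, and
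\[
\sum_j2^{(j-1)/2}\eta_j=2^{J-1}-\sum_{j<J}2^{j-1}=1.
\]
Take $K={\mathbb C}$, $\bff=\sigma\sum_j2^{-j}\eta_je_j$ and $\bfg=\sigma$. Then $\lambda_j=4^{-j}$, $E_{\bfg\bff}=0$ and $\varepsilon_*=1$. Every realization of $\bff$ lies in $V\subseteq D(E_{\bff\bff}^{\dag})$. The bounded functional defined by $Te_j=2^{-(j+1)/2}$ satisfies
\[
TE_{\bff\bff}^{\dag}\bff=\sigma\sum_j2^{(j-1)/2}\eta_j=\bfg.
\]
So an operator that applies to $\bff$, but is not admissible, can have error below $\varepsilon_*$. The example also shows that the optimality claimed in \cite[Section 9]{ht} for untruncated observations in $D(E_{\bff\bff}^{\dag})$ does not hold for all operators $TE_{\bff\bff}^{\dag}$. The present operator falls under case (b) of Theorem~\ref{t2}.

\subsection{The role of the Borel hypothesis.}

Theorem~\ref{t1} does not require a Borel domain. We show that, under the continuum hypothesis, Theorem~\ref{t2} fails for universally measurable domains. Under that hypothesis Mokobodzki's theorem \cite{mey} gives a positive linear functional $m$ on $\ell^{\infty}$ that extends the ordinary limit, is universally measurable on $[0,1]^{\NN}$, and commutes with integration against every Borel probability measure there. Put
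\[
q(x)=\sup_{t\in\NN}\,m\bigl((\min\{t,\lambda_j^{-1/2}|\langle x,e_j\rangle|\})_{j\in\NN}\bigr).
\]
Then $q$ is a universally measurable seminorm with values in $[0,\infty]$, and $\EE[q(\bfh)]\leq[\bfh]$. So the zero operator on $D=\{x\mid q(x)<\infty\}$ is admissible.

Suppose that $D(A)\subseteq D$ for a weight $A$. By Lemma~\ref{closed} some realization $x$ of $\sum_j\sigma_jRe_j$ lies in $D(A)$. For each $k$ we can choose $n$ so that $x_k=k(x-P_nx)$ has $\|Ax_k\|\leq 2^{-k}$. Note that $q(x_k)=k$. The random function $\bfw=\sum_k\sigma_kx_k$ takes its values in $D(A)$, so $q(\bfw)$ is finite. Reversing $\sigma_k$, as in the proof of Theorem~\ref{rep}, gives $\PP(q(\bfw)\geq k)\geq 1/2$ for all $k$. This is a contradiction.

\section{Conclusions and future research}

A linear filter that can be applied on the strength of the auto-covariance alone has an error that is determined by the covariances. The least such error is $\tr(E_{\bfg\bfg}-SS^*)$, and it is attained without altering the observation. The Borel filters of this kind are exactly the extensions of the operators $TA$, and a closed one is optimal only under the density condition of Theorem~\ref{t3}.

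We have not determined which individual laws of $\bff$ make $X_*$ optimal among all linear operators that apply to that single law. Gaussian laws have this property, and the law in Section~\ref{ex2} does not. Log-concave laws are a natural case to consider next.

\end{document}
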